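# Optimal Deadlines and the Value of Feedback for the Age of Information in Multicast with Shifted Exponential Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** An access point multicasts status updates to $N$ devices and may drop the current update at any time, using instantaneous acknowledgments (ACKs). Li, Zhou, and Chen computed the average and the average peak age of information (AoI) when an update is dropped after $K$ ACKs or at a fixed or exponential deadline. For their model of independent, identically distributed shifted exponential service times, we optimize over all causal policies. For every $N$, the minimum average AoI lies between $\Delta_\infty N/(N+\gamma)$ and $\Delta_\infty$, where $\Delta_\infty$ is attained without feedback. As $N\to\infty$ with the service distribution fixed, it equals $\Delta_\infty-\kappa/N+o(1/N)$. All three constants are given in closed form. The expansion is attained by a deadline that is a clipped linear function of the devices' current mean age. Policies that use only the ACKs of the current update obtain asymptotically less than an explicit fraction $p<1$ of the gain $\kappa/N$. For every $N$, we also find the best policy of that restricted kind, and the exact minimum of the average peak AoI over all causal policies with finite average AoI.

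## I. Introduction

Many Internet of Things (IoT) services send one stream of time-critical data to a large group of devices. Delivery times vary across the group, so the access point (AP) must decide how long to keep each update on the air. A longer transmission reaches more devices, but delays fresher data for those already served. The *age of information* (AoI) [2], which is the time since the newest update held by a device was generated, measures both effects.

Li, Zhou, and Chen [1] analyzed this tradeoff when the AP stops after $K$ ACKs or at a deadline, whichever comes first. They derived the average (peak) AoI for fixed and for exponentially distributed deadlines, and tuned the parameters numerically. However, the ACKs tell the AP the age of every device, so many other policies are available. We ask how small the AoI can be made, and which deadlines achieve the minimum.

### A. Related Works

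Zhong, Soljanin, and Yates [3] introduced the earliest-$K$ policy and computed its average AoI for general service times. For shifted exponential service times they optimized a large-$N$ approximation, and our constants $p$ and $\Delta_\infty$ are its minimizer and minimum. The policy was extended to multihop networks in [4] and to deadlines in [1]. For erasure channels, [5] showed that a fixed-redundancy scheme without feedback can essentially match an incremental-redundancy scheme with feedback. These works evaluate and tune prescribed policies.

Lin, Lin, and Wei [6] treated adaptive multicast preemption with rateless codes as a Markov decision process with capped ages. They obtained structural properties and, because the state space grows exponentially, proposed a suboptimal policy for large networks. They also survey earlier optimizations of fixed transmission intervals.

More is known for one receiver. Champati *et al.* [7] proved that a fixed preemption threshold minimizes the average peak AoI, and our Proposition 4 is a multicast counterpart of that result. Preemption for the average AoI was studied in slotted time in [8], and for general continuous service times by Li, İnce, and Uysal [9]. We know of no earlier lower bound for the model of [1], [3] that covers all causal policies and is tight as $N$ grows.

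Several of our tools are standard: the monotone case of optimal stopping [10], the linearization of ratio objectives [11], and potential functions for average-cost control. Comparing an $N$-agent problem with its deterministic limit is the usual approach of mean-field control; see [12] for convergence rates in a different, diffusion setting.

### B. Main Contributions

We call a policy a *renewal policy* if it applies the same rule to every update and uses only that update's ACKs. The policies of [1] are of this kind. The first formula below allows general service times. All other results assume the shifted exponential service times of [1].

- We give the average (peak) AoI of every renewal policy for any continuous service distribution. For shifted exponential service times, we prove that every independent random deadline is matched or beaten in average AoI by a fixed one. This was observed numerically in [1] for exponential deadlines.
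- For every $N$, we show that a deadline linear in the number of ACKs minimizes the average AoI among renewal policies. We also minimize the average peak AoI exactly over all causal policies with finite average AoI.
- Our main result, Theorem 1, bounds the average AoI of every causal policy for every $N$, and determines its minimum up to $o(1/N)$. An explicit age-dependent deadline attains this expansion and, for large $N$, is strictly better than every renewal policy.

Section II gives the model. Sections III and IV treat ACK-dependent and age-dependent deadlines. Section V evaluates the constants, Section VI concludes, and the Appendix contains the longer proofs.

## II. System Model

Update $j$ is generated at time $t_j$, with $t_1=0$. It stays on the air for a time $X_j$, and $t_{j+1}=t_j+X_j$. Device $n$ receives it at time $t_j+T_{n,j}$ if $T_{n,j}\le X_j$, and acknowledges it at once. The service times are independent and identically distributed (i.i.d.), with
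$$\mathbb P(T_{n,j}>t)=e^{-\lambda_s(t-c)},\qquad t\ge c>0.$$
We choose the time unit so that $\lambda_s=1$. For a general rate, replace $c$ by $\lambda_sc$ and divide all resulting times by $\lambda_s$.

A *causal policy* $\pi$ chooses $X_j\ge c$ so that the event $\{X_j\le t\}$ is determined by independent randomization and by the ACKs received up to time $t_j+t$, including their senders and times. Nothing is delivered by idling or by an update dropped before time $c$, and we exclude both. For a renewal policy, $X_j$ is a fixed function of $(T_{n,j})_n$ and fresh randomization.

Let $\Delta_n(t)$ be the AoI of device $n$, with $\Delta_n(0)=0$. Define
$$\bar\Delta(\pi)=\limsup_{\mathcal T\to\infty}\frac1{N\mathcal T}\sum_{n=1}^N\mathbb E\int_0^{\mathcal T}\Delta_n(t)\,dt,\qquad \Delta_N^*=\inf_\pi\bar\Delta(\pi).$$
A peak is the AoI of a device just before a reception. If $\bar\Delta(\pi)<\infty$, the average peak AoI $\bar P(\pi)$ is the upper limit, as $\mathcal T\to\infty$, of the expected sum of all peaks in $[0,\mathcal T]$ divided by their expected number.

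Write $z_{n,j}=\Delta_n(t_j)$. For $0\le t\le X_j$,
$$\Delta_n(t_j+t)=t+z_{n,j}\mathbf 1\{T_{n,j}>t\}.\tag{1}$$
We drop the index $j$ when discussing one update, and $\mathbb E_j$ denotes expectation given the history at $t_j$. We write $u\wedge v=\min\{u,v\}$, and $[u]_h$ for $u$ clipped to $[-h,h]$. The fraction of devices still waiting is
$$U(t)=\frac1N\sum_n\mathbf 1\{T_n>t\}.$$
Throughout, we use the constants
$$p=\sqrt{c^2+2c}-c,\quad q=1-p,\quad x=c-\ln q,\quad \gamma=\frac cp=\frac p{2q},\quad \Delta_\infty=1+\gamma+\frac x2.\tag{2}$$

## III. Analysis of Average (Peak) AoI with ACK-Dependent Deadlines

### A. Average (Peak) AoI of Renewal Policies

**Proposition 1.** *Let the service times be i.i.d. with any continuous distribution function $F_T$ on $(0,\infty)$. Consider a renewal policy with $X>0$, $\mathbb EX^2<\infty$, and $\rho_n=\mathbb P(T_n\le X)>0$. The average AoI and average peak AoI of device $n$ are*
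$$\bar\Delta_n=\frac{\mathbb EX^2}{2\mathbb EX}+\frac{\mathbb E[T_n\wedge X]}{\rho_n},\qquad \bar P_n=\frac{\mathbb EX+\mathbb E[T_n\mathbf 1\{T_n\le X\}]}{\rho_n}.\tag{3}$$
*If $\mathbb EX^2=\infty$ or $\rho_n=0$, then $\bar\Delta_n=\infty$.*

*Proof.* See Appendix A.

In [1], $X=T_N(K)\wedge T_{\mathrm D}$, where $T_N(K)$ is the $K$-th smallest service time and $T_{\mathrm D}$ is an independent deadline. Let $S(t)=\mathbb P(T_{\mathrm D}>t)$ and $Q_N(t)=\mathbb P(\mathrm{Bin}(N,F_T(t))<K)$. For any deadline distribution, the terms of (3) are then
$$\mathbb EX^i=\int_0^\infty it^{i-1}SQ_N\,dt,\qquad \mathbb E[T_n\wedge X]=\int_0^\infty S(1-F_T)Q_{N-1}\,dt,$$
$$\mathbb E[T_n^i\mathbf 1\{T_n\le X\}]=\int_0^\infty t^iSQ_{N-1}\,dF_T .$$

From now on the service times are shifted exponential. After time $c$, a waiting device is served at rate one. Hence $\mathbb E[T_n\wedge X]=c+\rho_n$, and Jensen's inequality gives
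$$\bar\Delta(\pi)\ge 1+\frac c{\bar\rho}+\frac{\mathbb EX^2}{2\mathbb EX},\qquad \bar\rho=\frac1N\sum_n\rho_n=\mathbb E\int_c^XU(t)\,dt.\tag{4}$$
Equality holds if the policy is symmetric in the devices. In particular, the *periodic policy* $X\equiv x$ uses no feedback and has average AoI $\Delta_\infty$ for every $N$.

**Corollary 1.** *For every $N$, $K$, and independent random deadline $T_{\mathrm D}\ge c$, some fixed deadline $d\in[c,\infty]$ with the same $K$ has no larger average AoI.*

*Proof.* Choose $d$ to preserve $\mathbb EX$. The function $(S(t)-\mathbf 1\{t<d\})Q_N(t)$ has integral zero, is nonpositive before $d$, and is nonnegative after $d$. Integrating it against $2t$ shows that the fixed deadline has no larger $\mathbb EX^2$.

Given $T_N(K)>t$, the number $i<K$ of ACKs has weights proportional to $\binom Ni(e^{t-c}-1)^i$, so it increases stochastically with $t$. Thus $\mathbb E[U(t)\mid T_N(K)>t]$ is nonincreasing. Integrating against this function shows that the fixed deadline has no smaller $\bar\rho$. Now use equality in (4). ∎

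### B. Minimum Average AoI over Renewal Policies

**Proposition 2.** *For every $N$, there are $\alpha,\beta>0$ such that*
$$X^\circ=\inf\{t\ge c:\ t\ge\alpha+\beta U(t)\}$$
*minimizes the average AoI over all renewal policies. They satisfy $\alpha=\mathbb E(X^\circ)^2/(2\mathbb EX^\circ)$ and $\beta=c\,\mathbb EX^\circ/\bar\rho^2$, with $\bar\rho$ evaluated at $X^\circ$.*

*Proof.* See Appendix B.

Thus each ACK should advance the deadline by the same amount $\beta/N$. Denote the resulting minimum by $\Delta_N^\circ$.

**Proposition 3.** *For fixed $c$, as $N\to\infty$,*
$$\Delta_N^\circ\ge\Delta_\infty-\frac{\kappa_0}N-o(1/N),\qquad \kappa_0=\frac{px}{4q(2+x)}.\tag{5}$$

*Proof.* See Appendix C.

### C. Minimum Average Peak AoI over Causal Policies

**Proposition 4.** *For every $N$, the minimum of $\bar P(\pi)$ over causal policies with finite average AoI is the unique solution $P^*$ of*
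$$\int_c^\infty\mathbb E\big[\big(U(t)(P^*-t)-1\big)^+\big]\,dt=c,\qquad NU(t)\sim\mathrm{Bin}(N,e^{c-t}).\tag{6}$$
*It is attained by $X=\inf\{t\ge c:\ U(t)(P^*-t)\le1\}$.*

*Proof.* See Appendix D.

After $i<N$ ACKs, the optimal deadline is therefore $P^*-N/(N-i)$.

## IV. Analysis of Average AoI with Age-Dependent Deadlines

For the average AoI, it matters how old the waiting devices' information is. Define
$$m_*=\frac xp,\qquad r_*=qm_*,\qquad b=1-r_*,\qquad B=(1+q)\Big(1+\frac x2\Big)-qb,$$
$$\Gamma=B+\sqrt{B^2-b^2},\qquad \kappa=\frac{(1+q)x}{4q\Gamma},\qquad k=\frac{1-q^2}{\Gamma+qb},\qquad \theta=\frac k{q-kr_*}.\tag{7}$$
Since $-q\ln q=p-\sum_{i\ge2}p^i/(i(i-1))$, we have $qx=p^2/2-q\ln q<p$. Hence $0<b<1<B<\Gamma$. From $2(B-b)<\Gamma<2B$ we get
$$(1+q)x<\Gamma<(1+q)(2+x).\tag{8}$$
The left inequality gives $kr_*<q$, so $\theta>0$. Also, $b<\Gamma$ gives $q+bk<1$.

### A. Drift over One Status Update

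For the current update, let
$$m=\frac1N\sum_nz_n,\qquad s=\frac1N\sum_nz_n^2,$$
$$R(t)=\frac1N\sum_nz_n\mathbf 1\{T_n>t\},\qquad D=\frac1N\sum_nz_n^2\mathbf 1\{T_n\le X\}.$$
By (1), the mean AoI at elapsed time $t$ is $t+R(t)$. The area under it is $A=X^2/2+\int_0^XR(t)\,dt$. Moreover,
$$m_{j+1}=X+R(X),\qquad s_{j+1}-s_j+D=X^2+2XR(X)\le2A.\tag{9}$$
The process $M(t)=e^{t-c}R(t)$, $t\ge c$, is a martingale starting at $m$.

We use the potential $H_w(m)=2(1+\gamma)m-w(m-m_*)^2$ with two curvatures,
$$w_0=\frac p2,\qquad w_*=\frac p{2\Gamma}.$$
The first gives a global inequality. The second gives the sharp constant near $(m,X)=(m_*,x)$. Define
$$F_w(y,t)=t(t-x)-py(1-e^{x-t})+w\big[(y-m_*)^2-(t+ye^{c-t}-m_*)^2\big],$$
$$g(t,r)=p(r-r_*)^2-\frac pq(1+qb)(r-r_*)+(t-x)(1+q+pr).$$
With $\sigma=X\wedge x$ and $Y=M(\sigma)$, put
$$G=F_{w_0}(Y,\sigma)+\int_\sigma^Xg(t,R(t))\,dt .$$

**Proposition 5.** *Let $X$ be bounded, and let $\Lambda_w=\mathbb E_j[2(A-\Delta_\infty X)+H_w(m_{j+1})-H_w(m_j)]$. Then*
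$$\Lambda_w=\mathbb E_j\big[F_w(M(X),X)-w(M(X)-m)^2\big],\tag{10}$$
$$\Lambda_{w_0}\ge\mathbb E_j\big[G-\gamma D/N\big].\tag{11}$$

*Proof.* See Appendix E.

**Proposition 6.** *Let $\eta=|Y-m_*|+|X-x|$. There is $\varepsilon_0>0$, depending only on $c$, such that $G\ge\varepsilon_0\min\{\eta,\eta^2\}$ on every sample path, and $G\ge\varepsilon_0\eta^2$ when $X\ge x$.*

*Proof.* See Appendix F.

### B. Lower Bounds for All Causal Policies

By Propositions 5 and 6, any gain over the periodic policy is bounded by the term $\gamma D/N$. By (9), that term is in turn bounded by the AoI itself.

**Proposition 7.** *For every $N\ge1$ and every causal policy, $\bar\Delta(\pi)\ge\Delta_\infty N/(N+\gamma)$.*

*Proof.* Fix a horizon $\mathcal T$, and let $J\le\mathcal T/c+1$ be the number of updates generated before $\mathcal T$. Replace $X_j$ by $X_j\wedge\max\{c,\mathcal T-t_j\}$ for $j\le J$. This rule is causal, changes only the last update, and gives $\mathcal T\le t_{J+1}\le\mathcal T+c$. Write
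$$\langle Z\rangle=\frac1{\mathcal T}\,\mathbb E\sum_{j\le J}Z_j .$$
Then $\limsup_{\mathcal T}\langle A\rangle\le\bar\Delta(\pi)$.

The event $\{j\le J\}$ is known at $t_j$, and $H_{w_0}$ is bounded above. Summing (11) and (9) gives
$$2\langle A\rangle-2\Delta_\infty\ge\langle G\rangle-\frac\gamma N\langle D\rangle-O(1/\mathcal T),\qquad \langle D\rangle\le\langle X^2+2XR(X)\rangle\le2\langle A\rangle.\tag{12}$$
Use $G\ge0$ and let $\mathcal T\to\infty$. ∎

**Proposition 8.** *For fixed $c$, $\liminf_{N\to\infty}N(\Delta_N^*-\Delta_\infty)\ge-\kappa$.*

*Proof.* See Appendix G.

### C. Upper Bound from an Age-Dependent Deadline

For $0<h<x-c$, let $\pi_h$ be the policy
$$X=(x+h)\wedge\inf\{t\ge x-h:\ t\ge x+\theta(R(t)-r_*)\}.\tag{13}$$
Its parameters do not depend on $N$. Its decision uses only the elapsed time $t$ and the mean AoI $t+R(t)$.

**Proposition 9.** *There is $h_0>0$, depending only on $c$, such that for each fixed $h\in(0,h_0)$,*
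$$\bar\Delta(\pi_h)\le\Delta_\infty-\frac\kappa N+O(N^{-3/2}).$$

*Proof.* See Appendix H.

### D. Minimum Average AoI over Causal Policies

**Theorem 1.** *Let the service times be i.i.d. shifted exponential with rate one and fixed shift $c>0$. With the constants in (2), (5), and (7), the following hold.*

1. *For every $N\ge1$,*
$$\frac N{N+\gamma}\,\Delta_\infty\le\Delta_N^*\le\Delta_\infty .$$
2. *As $N\to\infty$,*
$$\Delta_N^*=\Delta_\infty-\frac\kappa N+o(1/N),$$
*and $\pi_h$ attains this expansion for every sufficiently small fixed $h>0$.*
3. *The best renewal policy satisfies*
$$\limsup_{N\to\infty}\frac{\Delta_\infty-\Delta_N^\circ}{\Delta_\infty-\Delta_N^*}\le\frac{\kappa_0}\kappa<p<1 .$$

*Proof.* Part 1 follows from Proposition 7 and the periodic policy. Part 2 follows from Propositions 8 and 9. Part 3 follows from part 2, Proposition 3, and the right inequality in (8). ∎

## V. Performance Evaluation and Discussions

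The table evaluates the closed forms, with times in units of $1/\lambda_s$.

| $\lambda_sc$ | $p$ | $x$ | $\Delta_\infty$ | $\gamma$ | $\theta$ | $\kappa$ | $\kappa_0$ |
|---|---|---|---|---|---|---|---|
| 0.05 | 0.270 | 0.365 | 1.368 | 0.185 | 0.186 | 0.053 | 0.014 |
| 0.25 | 0.500 | 0.943 | 1.972 | 0.500 | 0.505 | 0.162 | 0.080 |
| 1.6 | 0.800 | 3.209 | 4.605 | 2.000 | 2.039 | 0.781 | 0.616 |

The first row corresponds to $\lambda_s=1/2$ and $c=0.1$, a setting used in [1]. In the original time unit, updating every $0.730$ gives an average AoI of $2.735$. For $N=10$, Theorem 1 shows that no causal policy goes below $2.685$. Feedback therefore improves on a plain timer by less than 2% in this setting.

The last two columns show where the remaining gain comes from. In the first row, renewal policies obtain asymptotically at most 27% of it, however $K$ and the deadline distribution are chosen. The rest requires remembering the outcomes of earlier updates.

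## VI. Conclusions

For multicast with i.i.d. shifted exponential service times and instantaneous ACKs, periodic updating is within a factor $1+\gamma/N$ of the minimum average AoI. The gain from feedback is $\kappa/N+o(1/N)$, and a deadline driven by the mean age attains it. Deadlines driven by the ACK count are exactly optimal for the average peak AoI, and for the average AoI among renewal policies. We have not determined $\Delta_N^*$ exactly for finite $N$, and our optimality results do not cover other service distributions.

## Appendix

The letter $C$ denotes positive constants that depend only on $c$, unless further dependence is indicated. We write $\|\cdot\|_i$ for the $L^i$ norm.

### A. Proof of Proposition 1

By (1), the area of device $n$ during update $j$ is $A_{n,j}=X_j^2/2+z_{n,j}(T_{n,j}\wedge X_j)$. Put $\phi=\mathbb E[T_n\wedge X]/\rho_n$. Then
$$\mathbb E_j[A_{n,j}+\phi(z_{n,j+1}-z_{n,j})]=\tfrac12\mathbb EX^2+\phi\,\mathbb EX .$$
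Sum over the $J$ updates generated before $\mathcal T$. The elementary renewal theorem gives $\mathbb EJ/\mathcal T\to1/\mathbb EX$, so the expected total area is $O(\mathcal T)$.

Both $z_{n,J}^2/2$ and $z_{n,J+1}^2/2$ are at most the total area. Also $\mathbb EX_J^2\le u^2+\mathbb EJ\,\mathbb E[X^2\mathbf 1\{X>u\}]$ for every $u$, so $\mathbb EX_J^2=o(\mathcal T)$. The area beyond $\mathcal T$ is at most $X_J^2/2+z_{n,J}X_J$. This area and the boundary term $\phi z_{n,J+1}$ therefore have expectation $o(\mathcal T)$, which proves the first formula.

The AoI grows at rate one and, at each reception, falls from a peak to the service time. Hence, on any interval $[0,t]$,
$$\text{sum of peaks}+\Delta_n(t)=t+\text{sum of service times of received updates}.\tag{14}$$
Since $\mathbb E\Delta_n(\mathcal T)=O(\sqrt{\mathcal T})$, the renewal reward theorem gives the second formula.

If $\rho_n=0$, then $\Delta_n(t)=t$. Finally, the AoI is at least the elapsed time of the current update, whose time average is infinite when $\mathbb EX^2=\infty$. ∎

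### B. Proof of Proposition 2

The set of finite triples $(u,v,y)=(\mathbb EX,\mathbb EX^2,\bar\rho)$ is convex, because rules can be mixed. Take a sequence of rules along which $\Phi=1+c/y+v/(2u)$ tends to its infimum. Since $u\ge c$ and $v\ge u^2$, a subsequence of the triples converges to some $(u,v,y)$ with $y>0$.

This point minimizes $\Phi$ on the closure of the convex set, so it also minimizes the linearization of $\Phi$ at that point. Put $\alpha=v/(2u)$ and $\beta=cu/y^2$. Up to a positive factor and an additive constant, the linearization is
$$\mathcal L(X)=\tfrac12\mathbb EX^2-\alpha\mathbb EX-\beta\bar\rho=\frac{c^2}2-\alpha c+\mathbb E\int_c^X(t-\alpha-\beta U(t))\,dt .$$
Since $U$ is nonincreasing, the integrand is at most $t-X^\circ$ before $X^\circ$ and at least $t-X^\circ$ after it. Therefore
$$\mathcal L(X)-\mathcal L(X^\circ)\ge\tfrac12\mathbb E(X-X^\circ)^2 .$$
Along the subsequence, $\mathcal L$ tends to its minimum, so the rules converge to $X^\circ$ in $L^2$. Hence $(u,v,y)$ is the triple of $X^\circ$. As $X^\circ$ is symmetric, (4) shows that it is optimal. ∎

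### C. Proof of Proposition 3

Take $X=X^\circ$. Since $\Delta_N^\circ\le\Delta_\infty$, we have $c\le\mathbb EX\le2\Delta_\infty$. Put
$$\delta=X-x,\qquad f(\delta)=\delta-1+e^{-\delta},\qquad \zeta(t)=\frac{U(t)-e^{c-t}}q .$$
Convexity gives $c/\bar\rho\ge\gamma-(\bar\rho-p)/(2q)$, and $\bar\rho-p=\mathbb E\int_x^XU\,dt$. Thus (4) yields
$$2(\Delta_N^\circ-\Delta_\infty)\ge\mathbb Ef(\delta)+\frac{\operatorname{Var}\delta}{\mathbb EX}-\mathbb E\int_x^X\zeta(t)\,dt.\tag{15}$$

Let $\zeta^*=\sup_{t\ge c}|\zeta(t)|$. The Dvoretzky–Kiefer–Wolfowitz inequality [13] states that $\mathbb P(q\zeta^*>u)\le2e^{-2Nu^2}$, so $\|\zeta^*\|_4\le C/\sqrt N$. Also $\mathbb Ef(\delta)\ge f(\mathbb E\delta)\ge(\mathbb E\delta)^2/C$. The left side of (15) is nonpositive, so $\|\delta\|_2^2\le C\|\delta\|_2\|\zeta^*\|_2$. Hence $\|\delta\|_2\le C/\sqrt N$.

Fix a small $\varepsilon>0$, and let $v^2=\operatorname{Var}[\delta]_\varepsilon$. Then $\operatorname{Var}\delta\ge v^2$ and $\mathbb Ef(\delta)\ge\mathbb Ef([\delta]_\varepsilon)\ge(\frac12-\varepsilon)v^2$. Moreover,
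$$\Big|\int_x^X\zeta\,dt-[\delta]_\varepsilon\zeta(x)\Big|\le|\delta|\Big(\sup_{|t-x|\le\varepsilon}|\zeta(t)-\zeta(x)|+2\zeta^*\mathbf 1\{|\delta|>\varepsilon\}\Big).$$
The supremum has $L^2$ norm at most $C\sqrt{\varepsilon/N}$, by Doob's inequality for the martingale $e^t\zeta(t)$. The other term in parentheses has $L^2$ norm at most $C_\varepsilon N^{-3/4}$, by the Hölder and Chebyshev inequalities.

Finally, $\zeta(x)$ has mean zero and variance $p/(qN)$, and $\mathbb EX\to x$. For large $N$, the right side of (15) is therefore at least
$$\Big(\frac12+\frac1x-2\varepsilon\Big)v^2-v\sqrt{\frac p{qN}}-\frac{C\sqrt\varepsilon}N-C_\varepsilon N^{-5/4}.$$
Minimize over $v$, let $N\to\infty$, and then let $\varepsilon\to0$. ∎

### D. Proof of Proposition 4

As a function of $P^*$, the left side of (6) is continuous, vanishes up to $c+1$, and then increases strictly to infinity. So the solution is unique and exceeds $c+1$. For any bounded causal $X$,
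$$\mathbb E_j\Big[X+\frac1N\sum_n(T_n-P^*)\mathbf 1\{T_n\le X\}\Big]=c-\mathbb E_j\int_c^X\big(U(t)(P^*-t)-1\big)\,dt\ge0.\tag{16}$$

Truncate the policy at $\mathcal T$ as in the proof of Proposition 7. Almost surely, there is then no reception in $(\mathcal T,t_{J+1}]$. Let $\mathcal S$ and $\mathcal K$ be the expected sum and expected number of peaks in $[0,\mathcal T]$. Finite average AoI implies $\mathbb E\Delta_n(t_{J+1})=O(\sqrt{\mathcal T})$. By (14) and the sum of (16),
$$\mathcal S\ge P^*\mathcal K-O(\sqrt{\mathcal T}),\qquad \mathcal S\ge N\mathcal T-O(\sqrt{\mathcal T}).$$
Hence $\bar P(\pi)\ge P^*$.

Once $U(t)(P^*-t)\le1$, this inequality persists. The stated rule therefore gives equality in (16). It is a bounded symmetric renewal rule with $\rho_n>0$, so (3) gives $\bar P=P^*$. ∎

### E. Proof of Proposition 5

The process $R(t)+\int_c^tR(u)\,du$ is a martingale, so $\mathbb E_jA=\mathbb E_j[X^2/2+(1+c)m-R(X)]$. Put
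$$\Theta(t,r)=t(t-x)+\frac pq r-w(t+r-m_*)^2 .$$
Using (9), $2\gamma=p/q$, and $2(\gamma-c)=p$, we obtain
$$\Lambda_w=\mathbb E_j\Theta(X,R(X))-pm+w(m-m_*)^2 .$$
Also $F_w(y,t)=\Theta(t,ye^{c-t})-py+w(y-m_*)^2$. For any stopping time $\sigma'\in[c,X]$, optional stopping of $M$ now gives
$$\Lambda_w=\mathbb E_j\big[F_w(M(\sigma'),\sigma')+\Theta(X,R(X))-\Theta(\sigma',R(\sigma'))-w(M(\sigma')-m)^2\big].$$
Taking $\sigma'=X$ proves (10).

Now take $\sigma'=\sigma$ and $w=w_0$. Direct expansion shows that $\partial_t\Theta-r\partial_r\Theta=g$. A reception at device $n$ changes $\Theta$ by $-(z_n/N)\partial_r\Theta-w_0z_n^2/N^2$, and occurs at rate one while that device waits. Furthermore, $\mathbb E_j(Y-m)^2$ is the expected sum of the squared jumps of $M$ up to $\sigma$. Therefore
$$\Lambda_{w_0}=\mathbb E_jG-\frac{w_0}{N^2}\sum_nz_n^2\,\mathbb E_j[W(T_n)\mathbf 1\{T_n\le X\}],$$
where $W(t)=e^{2(t-c)}$ for $t\le x$ and $W(t)=1$ for $t>x$.

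Let $\tau_n$ be the time at which the policy would drop the update if device $n$ never acknowledged it. Given the history at $t_j$, $\tau_n$ is independent of $T_n$. By causality, almost surely,
$$\{T_n\le X\}=\{T_n\le\tau_n\},\qquad X=\tau_n\ \text{ on }\{T_n>\tau_n\}.\tag{17}$$
For every constant $\tau\ge c$,
$$\int_c^\tau W(t)e^{c-t}\,dt\le\frac{1-e^{c-\tau}}q .$$
Indeed, for $\tau\le x$ the left side equals $e^{\tau-c}(1-e^{c-\tau})$, and beyond $x$ we have $W\le1/q$. Conditioning on $\tau_n$ and using $w_0/q=\gamma$ proves (11). ∎

### F. Proof of Proposition 6

*Local expansion.* Write $y=m_*+\nu$, $t=x+\delta$, and $\eta=|\nu|+|\delta|$. Uniformly for $|\delta|\le1$ and all $\nu$,
$$t+ye^{c-t}-m_*=q\nu+b\delta+O(|\delta|\eta),\tag{18}$$
$$F_w(y,t)=\Big(1+\frac x2-wb^2\Big)\delta^2-(p+2wqb)\nu\delta+w(1-q^2)\nu^2+O(\eta^3).$$
The quadratic form has discriminant $4b^2w^2-4pBw+p^2$, whose roots are $w_*$ and $p\Gamma/(2b^2)$. Since $w_0$ lies strictly between the roots, the form is positive definite at $w_0$. At $w_*$ it is a square:
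$$F_{w_*}(y,t)=w_*(1-q^2)(\nu-\delta/k)^2+O(\eta^3).\tag{19}$$

*The case $X\ge x$.* Set $\nu=Y-m_*$ and $\delta=X-x$. For $t\ge x$ we have $R(t)-r_*\le q\nu$, so
$$g(t,R(t))\ge-p(1+qb)\nu+(1+q)(t-x).$$
Since $F_{w_0}(Y,x)=(1+q)p^2\nu^2/2$,
$$G\ge\frac{1+q}2(p^2\nu^2+\delta^2)-(1+qb)p\nu\delta\ge\frac{q(1-b)}2(p^2\nu^2+\delta^2).$$

*The case $X\le x$.* Here $G=F_{w_0}(Y,X)$. Let $y\ge0$, $t\in[c,x]$, and $u=e^{c-t}\in[q,1]$. Expansion gives
$$F_{w_0}(y,t)=\frac{1+q}2t^2+\frac p2(1-u^2)y^2-y\Omega,\qquad \Omega=ptu+x(1-u)-\frac pq(u-q).\tag{20}$$
The sum of the first two terms is at least
$$ty\sqrt{(1-q^2)(1-u^2)}=ty\sqrt{(1-qu)^2-(u-q)^2}\ge ty\Big(1-qu-\frac{(u-q)^2}{1-qu}\Big).$$
Since $x-t=\ln(u/q)\le(u-q)/q$,
$$t(1-qu)-\Omega=\frac pq(u-q)-(1-u)(x-t)\ge\frac{(u-q)^2}q .$$
Using $t/(1-qu)\le x/p$, we conclude that
$$F_{w_0}(y,t)\ge\frac bq\,y(u-q)^2.\tag{21}$$

Together with the values at $y=0$ and at $t=x$, this shows that $F_{w_0}>0$ except at $(m_*,x)$. Near that point, positive definiteness gives $F_{w_0}\ge\eta^2/C$. For large $y$, we have $F_{w_0}\ge y/C$: use (21) if $t\le(c+x)/2$, and the $y^2$ term of (20) otherwise. Compactness covers the remaining region. ∎

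### G. Proof of Proposition 8

It suffices to consider policies with $\bar\Delta(\pi)\le\Delta_\infty$. We use the truncation and the notation $\langle\cdot\rangle$ from the proof of Proposition 7. We omit terms that vanish as $\mathcal T\to\infty$ with everything else fixed. All constants are independent of the policy.

Put $\mu_j=m_j-m_*$, $\nu_j=Y_j-m_*$, $\delta_j=X_j-x$, and
$$d_*=x^2+2xr_*=\frac{(1+q)x^2}p,\qquad\text{so that}\qquad 2\kappa=\frac{w_*d_*}{qx}.$$

*Step 1: The policy is close to periodic.* By (12) and Proposition 6,
$$\langle G\rangle\le C/N,\qquad \langle\eta\rangle\le C\langle\sqrt G+G\rangle\le C/\sqrt N.\tag{22}$$
We have $R(X)\le Ye^{c-\sigma}$, and $\eta^2\le CG$ when $X\ge x$. Hence $X^2+2XR(X)\le d_*X/x+C(\eta+G)$. By (12),
$$\langle D\rangle\le d_*/x+C/\sqrt N.\tag{23}$$

*Step 2: A correction to the potential.* Let $a=w_0-w_*>0$ and $K_0=2a/\varepsilon_0$. Fix $0<\varepsilon<\min\{x-c,1/K_0\}$, and take the convex Huber function
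$$\psi(u)=\begin{cases}au^2,&|u|\le\varepsilon,\\ a(2\varepsilon|u|-\varepsilon^2),&|u|>\varepsilon.\end{cases}$$
With $R(t)$ continued past $X$ by its defining formula, let
$$V=\mathbf 1\{X>x\}\sup_{x\le t\le x+K_0\varepsilon}|R(t)-Ye^{c-t}|.$$
We claim that
$$G+\psi(\mu_{j+1})-\psi(\nu)\ge-C(\varepsilon G+\sqrt G\,V).\tag{24}$$
If $\eta\ge K_0\varepsilon$, Proposition 6 gives $G\ge2a\varepsilon\eta\ge\psi(\nu)$, and (24) follows.

Suppose that $\eta<K_0\varepsilon$, and put $\hat\mu=X+Ye^{c-X}-m_*$. Then $|\hat\mu|\le C\eta$ and $|\mu_{j+1}-\hat\mu|\le V$. Since $\partial_tF_{w_0}(Y,t)=g(t,Ye^{c-t})$ and all arguments are bounded, $|G-F_{w_0}(Y,X)|\le C\eta V$. By (19),
$$F_{w_0}(Y,X)-a(\nu^2-\hat\mu^2)=F_{w_*}(Y,X)\ge-C\eta^3 .$$
Combining these estimates with $G\ge0$ gives
$$G\ge a(\nu^2-\mu_{j+1}^2)^+-C(\eta^3+\eta V).$$
Now $\psi(u)$ is a nondecreasing 1-Lipschitz function of $au^2$, and $\eta^2\le G/\varepsilon_0$. This proves (24).

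Doob's inequality for $M(t)-M(x)$ gives
$$\mathbb E_jV^2\le\frac{C\varepsilon}{N^2}\sum_nz_n^2\,\mathbb P_j(X>x,\ T_n>x).$$
By (17), each probability is at most $\mathbb P_j(\tau_n>x)\le\mathbb P_j(T_n\le X)/p$. Thus $\langle V^2\rangle\le C\varepsilon\langle D\rangle/N\le C\varepsilon/N$.

Sum (24) over $j\le J$. The boundary term $\mathbb E\psi(\mu_{J+1})$ is $O(\sqrt{\mathcal T})$, because $\psi$ is Lipschitz and $m_{J+1}^2\le s_{J+1}\le2\sum_{j\le J}A_j$ by (9). The Cauchy–Schwarz inequality and (22) yield
$$\langle G\rangle\ge\langle\psi(\nu)-\psi(\mu)\rangle-C\sqrt\varepsilon/N.\tag{25}$$

*Step 3: A lower bound on the fluctuations.* The martingale $M$ has finite variation, and $\psi$ is continuously differentiable. Hence $\mathbb E_j[\psi(\nu)-\psi(\mu)]$ is the expected sum, over the jumps of $M$ up to $\sigma$, of
$$\psi(M(t)-m_*)-\psi(M(t-)-m_*)-\psi'(M(t-)-m_*)\big(M(t)-M(t-)\big).$$
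Every term is nonnegative. On the event $\mathcal B_j=\{\sup_{c\le t\le\sigma}|M(t)-m_*|\le\varepsilon\}$, their sum is
$$\frac a{N^2}\sum_nz_n^2e^{2(T_n-c)}\mathbf 1\{T_n\le\sigma\}.\tag{26}$$

Fix an integer $L\ge1$. Call $j\le\mathcal T/x$ *good* if $L<j\le J$, the event $\mathcal B_j$ holds, and $|\delta_i|\le\varepsilon$ for $j-L\le i\le j$. Doob's inequality gives $\mathbb P_j(\mathcal B_j^c)\le\mathbb E_j|\nu|/\varepsilon$. Also $\mathcal T/x-J\le\sum_{j\le J}|\delta_j|/x$. By (22), the expected number of indices $j\le\mathcal T/x$ that are not good is at most $L+C_{\varepsilon,L}\mathcal T/\sqrt N$.

For good $j$, iteration of (1) gives
$$z_{n,j}\ge\hat z_{n,j}:=(x-\varepsilon)\sum_{l=0}^{L-1}\prod_{i=1}^l\mathbf 1\{T_{n,j-i}>x+\varepsilon\}.$$
So (26) is at least $a\Xi_j/N$, where
$$\Xi_j=\frac1N\sum_n\hat z_{n,j}^2e^{2(T_{n,j}-c)}\mathbf 1\{T_{n,j}\le x-\varepsilon\}.$$
The variable $\Xi_j$ does not depend on the policy and is at most $(Lx/q)^2$. Its mean $\chi_{\varepsilon,L}$ does not depend on $N$ or on $j>L$. Therefore
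$$\langle\psi(\nu)-\psi(\mu)\rangle\ge\frac{a\chi_{\varepsilon,L}}{xN}-C_{\varepsilon,L}N^{-3/2}.\tag{27}$$
As $\varepsilon\to0$ and $L\to\infty$, $\hat z_{n,j}/x$ increases stochastically to a geometric variable with success probability $p$. Hence
$$\chi_{\varepsilon,L}\to\frac{x^2(1+q)}{p^2}\cdot\frac pq=\frac{d_*}q .$$

*Step 4: Conclusion.* Combining (12), (23), (25), and (27), we obtain
$$2N(\bar\Delta(\pi)-\Delta_\infty)\ge\frac{a\chi_{\varepsilon,L}}x-\frac{w_0d_*}{qx}-C\sqrt\varepsilon-\frac{C_{\varepsilon,L}}{\sqrt N}.$$
Take the infimum over $\pi$, let $N\to\infty$, and then let $\varepsilon\to0$ and $L\to\infty$. The right side tends to $-w_*d_*/(qx)=-2\kappa$. ∎

### H. Proof of Proposition 9

Assume $h\le\min\{1,(x-c)/2\}$. In this proof, put
$$\mu=m-m_*,\quad \xi=M(X)-m,\quad \nu=\mu+\xi,\quad \delta=X-x,\quad \eta=|\nu|+|\delta|,\quad Z=\max_n\frac{z_n}N .$$

*Step 1: Moment bounds.* Device $n$ is served whenever $T_{n,j}\le(x+c)/2$. So $z_{n,j}$ is stochastically dominated by $x+1$ times a geometric variable, and $\mathbb Ez_{n,j}^4\le C$. It follows that
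$$\|s\|_2\le C,\qquad\|Z\|_4\le CN^{-3/4},\qquad\|\xi\|_4\le\|M(x+h)-m\|_4\le CN^{-1/2}.$$
The last bound uses the fourth moment of a sum of conditionally independent centered variables.

*Step 2: Stability.* The jumps of $R$ are almost surely at most $Z$. Thus (13) implies
$$\delta=[\theta(R(X)-r_*)+\omega]_h\qquad\text{for some }0\le\omega\le\theta Z .$$
By (18), $R(X)-r_*=q\nu-r_*\delta+O(|\delta|\eta)$. The equation $\delta=[u-\theta r_*\delta]_h$ implies $\delta=[u/(1+\theta r_*)]_h$, and $\theta q/(1+\theta r_*)=k$. Therefore
$$\delta=[k\nu+\omega']_h,\qquad|\omega'|\le C(Z+|\delta|\eta).\tag{28}$$
For small $h$, this gives $|\delta|\le(k+Ch)|\nu|+CZ$. Then (18) gives
$$|\mu_{j+1}|\le(q+bk+Ch)|\nu|+CZ .$$
So far, $C$ does not depend on $h$. Since $q+bk<1$, we can choose $h_0$ so that the coefficient is below one for $h<h_0$. Fix such an $h$, and allow $C$ to depend on it.

Taking $L^4$ norms and iterating gives $\|\eta_j\|_4\le CN^{-1/2}$ for all $j$ beyond some index that depends on $N$. For these $j$, (28) yields
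$$\|\delta-k\nu\|_2\le\|\omega'\|_2+k^2\|\nu\|_4^2/h\le CN^{-3/4}.$$
By (19), $\mathbb E|F_{w_*}(M(X),X)|\le CN^{-3/2}$.

*Step 3: The variance term.* Summing the squared jumps of $M$ gives
$$\mathbb E_j\xi^2=\frac1{N^2}\sum_nz_n^2\,\mathbb E_j[e^{2(T_n-c)}\mathbf 1\{T_n\le X\}].$$
Conditioning on $\tau_n$ and using both parts of (17), we get
$$\mathbb E_j\big[(e^{2(T_n-c)}-q^{-1})\mathbf 1\{T_n\le X\}\big]=\mathbb E_j\big[(e^{X-c}-1)(e^{X-c}-q^{-1})\mathbf 1\{T_n>X\}\big].$$
The right side is at least $-C\,\mathbb E_j|\delta|$. Hence
$$\mathbb E_j\xi^2\ge\frac{\mathbb E_jD}{qN}-\frac CN\,\mathbb E_j[s|\delta|],$$
where $\mathbb E[s|\delta|]\le CN^{-1/2}$ for large $j$.

*Step 4: Summation.* Sum over the $J\le\mathcal T/c+1$ updates generated before $\mathcal T$. No truncation is needed, since $X$ is bounded. The boundary terms are negligible, because
$$\mathbb Em_{J+1}^2\le\mathbb Es_{J+1}\le\Big(\sum_{j\le\mathcal T/c+2}\mathbb Es_j^2\Big)^{1/2}=O(\sqrt{\mathcal T}).$$
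We again omit terms that vanish as $\mathcal T\to\infty$. With $d_*$ as in Appendix G, $|X^2+2XR(X)-d_*X/x|\le C\eta$. So (9) gives $\langle D\rangle\ge d_*/x-CN^{-1/2}$. Summing (10) with $w=w_*$ now yields
$$2(\bar\Delta(\pi_h)-\Delta_\infty)\le-\frac{w_*d_*}{qxN}+CN^{-3/2}=-\frac{2\kappa}N+CN^{-3/2}.\qquad∎$$

## References

[1] J. Li, Y. Zhou, and H. Chen, "Age of information for multicast transmission with fixed and random deadlines in IoT systems," arXiv:2003.08304, 2020.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] J. Zhong, E. Soljanin, and R. D. Yates, "Status updates through multicast networks," in *Proc. Allerton*, 2017; corrected version arXiv:1709.02427.

[4] B. Buyukates, A. Soysal, and S. Ulukus, "Age of information in multihop multicast networks," arXiv:1812.10455, 2018.

[5] R. D. Yates, E. Najm, E. Soljanin, and J. Zhong, "Timely updates over an erasure channel," arXiv:1704.04155, 2017.

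[6] H.-C. Lin, K.-H. Lin, and H.-Y. Wei, "Adaptive age of information optimization in rateless coding-based multicast-enabled sensor networks," *IEEE J. Sel. Areas Sensors*, vol. 1, pp. 73–92, 2024; arXiv:2611.08970.

[7] J. P. Champati, R. R. Avula, T. J. Oechtering, and J. Gross, "On the minimum achievable age of information for general service-time distributions," arXiv:2001.06831, 2020.

[8] S. Banerjee and S. Ulukus, "When to preempt in a status update system?" in *Proc. IEEE ISIT*, 2024.

[9] A. Li, Y. İnce, and E. Uysal, "Optimal preemption: Guaranteeing information freshness in mean age and beyond," arXiv:2611.26378, 2026.

[10] Y. S. Chow, H. Robbins, and D. Siegmund, *Great Expectations: The Theory of Optimal Stopping*. Houghton Mifflin, 1971.

[11] W. Dinkelbach, "On nonlinear fractional programming," *Management Science*, vol. 13, no. 7, pp. 492–498, 1967.

[12] P. Cardaliaguet, J. Jackson, N. Mimikos-Stamatopoulos, and P. E. Souganidis, "Sharp convergence rates for mean field control in the region of strong regularity," arXiv:2312.11373, 2023.

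[13] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, vol. 18, no. 3, pp. 1269–1283, 1990.
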